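\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}

\title{Divergence of Backward and Forward Wasserstein Schemes\\ for Discrepancies with the Distance Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein flows of the maximum mean discrepancy (MMD) with the negative distance kernel are computed by the backward scheme of Jordan, Kinderlehrer and Otto (JKO) or by a forward scheme along steepest descent directions. We prove that these schemes do not determine a flow in general, even when each of their steps is unique. For the interaction energy and for the MMD with a standard Gaussian target, in every dimension $d\ge3$, we construct an initial density from which neither scheme converges, at any positive time, as the step size tends to zero. The density lies in $L^p$ for some $p>1$ and is smooth outside one point. It consists of nested rings which amplify a sign from the scale of the time step up to the macroscopic scale. For $d\ge6$ we give a second example, in which the initial measure is uniform on a sphere and the target consists of two points. Here the mass which the JKO scheme deposits at a target point has no limit.
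\end{abstract}

\section{Introduction}

Moving a probability measure along the Wasserstein gradient flow of a discrepancy is a way to sample from a target $\nu$ which is known only through data \cite{AKSG}. A popular kernel for this purpose is the \emph{negative distance kernel} $K(x,y)=-\|x-y\|$. It has no bandwidth, and its gradients can be computed by slicing and sorting \cite{HWAH}. The associated \emph{interaction energy} and \emph{MMD functional} are
\begin{equation*}
\mathcal E_K(\mu)\coloneqq-\frac12\iint\|x-y\|\d\mu(x)\d\mu(y),\qquad
\F_\nu(\mu)\coloneqq\mathcal E_K(\mu)+\iint\|x-y\|\d\nu(y)\d\mu(x).
\end{equation*}
For $d\ge2$ these functionals are not $\lambda$-convex along geodesics \cite{HGBS}, so the convergence theory for $\lambda$-convex functionals in \cite{AGS} does not apply. For rough initial measures one therefore relies on a time discretization to single out the flow.

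Altekr\"uger, Hertrich and Steidl \cite{AHS} approximate two such discretizations by neural networks, namely the backward (JKO) scheme \cite{JKO} and a forward scheme. Both are designed for arbitrary measures. These authors prove that, for $\mathcal E_K$ and a Dirac initial measure, the two schemes converge to the same curve, along which the Dirac measure ``explodes''. They also ask for convergence results for the forward scheme beyond the interaction energy. This leads to the basic question about the method: \emph{do the exact schemes have a limit as the step size tends to zero?} One may hope so. The forces are bounded, the JKO step always has a unique minimizer, and on the line the JKO scheme converges for all data \cite{DSBHS}.

\paragraph{Contributions.}
We answer the question in the negative, for two independent reasons. The first is a concentration of the initial measure. For every $d\ge3$ we construct a density, smooth outside one point, from which both schemes diverge at every positive time (Theorem~\ref{thm:main}). This holds for the interaction energy and for every axisymmetric target with bounded density. The second reason is the collapse of mass onto an atom of the target. For $d\ge6$ we show that the JKO scheme can diverge from the uniform measure on a sphere when the target has just two atoms (Theorem~\ref{thm:two}).

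\paragraph{Related Work.}
In one dimension the functionals are geodesically convex and their flows are described by quantile functions \cite{BCDP,DSBHS}. In higher dimensions, Rosenzweig, Slep\v{c}ev and Wang \cite{RSW}, adapting \cite{BLR}, prove that the flow equation is well posed when the initial and target densities lie in $L^p$ with $p>d/(d-1)$. See \cite{CCCF} for the torus. For initial measures with merely finite second moment, Fornasier, Klemenc and Scagliotti \cite{FKS} obtain distributional solutions for energies of this type as limits of the JKO scheme along a sequence of step sizes. By our results, the passage to a subsequence cannot be avoided for the distance kernel.

Other known failures of time discretizations are of a different nature. The forward scheme for the Kullback--Leibler divergence can break down through a loss of derivatives \cite{XL}. For $C^1$ functions on $\R^d$, every gradient flow is a limit of minimizing movements if the function may be perturbed depending on the step size \cite{FS}. In our examples the functional and the data are fixed. We know of no earlier example in which the JKO scheme diverges for a Riesz interaction energy or an MMD.

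The idea of alternating between two outcomes on successive scales is not ours. It is used to show that smoothing and vanishing diffusion do not select a solution of linear transport equations \cite{CCS20,DG,CCS23}, and it appears in discrete multiscale models \cite{MR}. There the dynamics is designed for the purpose. Here the velocity field is generated by the measure itself, and the unresolved scales act on all others.

\paragraph{Outline.}
Sect.~\ref{sec:schemes} recalls the two schemes. Sect.~\ref{sec:ac} treats absolutely continuous data and Sect.~\ref{sec:two} the two-point target. The proofs of the theorems are given in the appendix.

\section{Backward and Forward Schemes}\label{sec:schemes}

Let $\P_2(\R^d)$ be the space of probability measures with finite second moment and $W_2$ the Wasserstein distance. Besides $\nu\in\P_2(\R^d)$ we admit $\nu=0$, for which $\F_\nu=\mathcal E_K$. For a finite measure $\sigma\ge0$ with finite first moment, the function
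\[
\phi_\sigma(x)\coloneqq\int\|x-y\|\d\sigma(y)
\]
is convex, and it is differentiable exactly at those points which are not atoms of $\sigma$. We call $\nabla\phi_\sigma$ the \emph{field} of $\sigma$. Its norm is at most the mass of $\sigma$. For atomless $\sigma,\tilde\sigma$, symmetrization gives
\begin{equation}\label{eq:sym}
\int\nabla\phi_\sigma\d\tilde\sigma=-\int\nabla\phi_{\tilde\sigma}\d\sigma,
\qquad
\int x_d\,\partial_d\phi_\sigma(x)\d\sigma(x)\ge0 .
\end{equation}
Each scheme produces measures $\mu_\tau^j$, $j\ge0$, and the curve $\gamma_\tau(t)\coloneqq\mu_\tau^{\lceil t/\tau\rceil}$. The \textbf{backward scheme} is
\[
\mu_\tau^{j+1}\coloneqq\prox_{\tau\F_\nu}(\mu_\tau^j),\qquad
\prox_{\tau\F_\nu}(\mu)\coloneqq\argmin_{\sigma\in\P_2(\R^d)}\Big\{\tfrac1{2\tau}W_2^2(\mu,\sigma)+\F_\nu(\sigma)\Big\}.
\]
Written in terms of plans, as in \cite{AHS}, this is a convex problem with the following optimality condition.

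\begin{lemma}\label{lem:prox}
The minimizer $\prox_{\tau\F_\nu}(\mu)$ exists and is unique. Let $\pi$ be a plan between $\mu$ and $\sigma\in\P_2(\R^d)$. Then $\sigma=\prox_{\tau\F_\nu}(\mu)$ and $\pi$ is optimal if and only if, for $\pi$-a.e.\ $(x,y)$, the point $y$ minimizes
\[
G_x\coloneqq\tfrac1{2\tau}\|\cdot-x\|^2+\phi_\nu-\phi_\sigma .
\]
\end{lemma}

\begin{proof}
We minimize $J(\pi)=\frac1{2\tau}\int\|x-y\|^2\d\pi+\F_\nu(\sigma)$ over plans $\pi$ with first marginal $\mu$, where $\sigma$ is the second marginal. Since $\F_\nu$ is Lipschitz for $W_1$, the direct method gives a minimizer. For two such plans,
\[
J(\tilde\pi)-J(\pi)=\int G_x(y)\d(\tilde\pi-\pi)+\mathcal E_K(\tilde\sigma-\sigma).
\]
The last term is quadratic, and it is positive unless $\tilde\sigma=\sigma$ \cite{SR}. Hence $\pi$ minimizes $J$ exactly if the first term is nonnegative for all $\tilde\pi$, and then $\sigma$ is unique.
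\end{proof}

The \textbf{forward scheme} of \cite{AHS} follows a velocity plan of steepest descent for time $\tau$. We need it only when $\mu$ and $\nu$ have no atoms. Then the directional derivative of $\F_\nu$ is linear in the velocity plan, and by the Cauchy--Schwarz inequality the scheme reads
\[
\mu_\tau^{j+1}\coloneqq(\Id+\tau v_{\mu_\tau^j})_\#\mu_\tau^j,\qquad v_\mu\coloneqq\nabla\phi_\mu-\nabla\phi_\nu .
\]

Suppose now that $\nu$ has a bounded density, so that $\nabla\phi_\nu$ is Lipschitz with some constant $L$. Let $\mu_\tau^0$ be atomless and $\tau L<1$. The forward iterates are atomless, because $\Id+\tau v_\mu$ is injective. So are the backward iterates: at a minimizer of $G_x$, the convex function $\phi_\sigma$ is touched from above by a differentiable function and is therefore differentiable. Thus there are random \emph{particles} $X(t)\sim\gamma_\tau(t)$, defined at the \emph{grid times} $t=0,\tau,2\tau,\dots$, with
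\begin{equation}\label{eq:particles}
X^+=X+\tau v_{\gamma_\tau(t)}(X)\quad\text{(forward)},\qquad
X^+=X+\tau v_{\gamma_\tau(t+\tau)}(X^+)\quad\text{(backward)}.
\end{equation}
Here and below, the superscript $+$ denotes the value at time $t+\tau$. All speeds are at most $2$.

\section{Divergence for Absolutely Continuous Measures}\label{sec:ac}

We call a measure \emph{axisymmetric} if it is invariant under all orthogonal maps which fix $e_d$. The following theorem is our main result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $d\ge3$. Let $\nu=0$, or let $\nu\in\P_2(\R^d)$ be axisymmetric with bounded density. Then there exist $p>1$ and a compactly supported probability density in $L^p(\R^d)$, of class $C^\infty$ outside one point, with the following property. For both the backward and the forward scheme of $\F_\nu$ starting at this density, there is a geometric sequence of step sizes $\tau_i\to0$ such that
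\[
\liminf_{i\to\infty}W_2\big(\gamma_{\tau_i}(t),\gamma_{\tau_{i+1}}(t)\big)>0\qquad\text{for every }t>0 .
\]
In particular, there is no $t>0$ for which $\gamma_\tau(t)$ converges weakly as $\tau\to0$.
\end{theorem}

Let us describe the density. Let $\omega$ be uniformly distributed on the unit sphere of $e_d^\perp$. The \emph{ring} with center $o\in\R e_d$ and radius $r$ is the law of $o+r\omega$. Under its own field, a ring of mass $m$ expands with speed $cm$, where
\begin{equation}\label{eq:c}
c\coloneqq\tfrac12\E\|e_1-\omega\|<\tfrac12\big(\E\|e_1-\omega\|^2\big)^{1/2}=\tfrac1{\sqrt2}.
\end{equation}
Given small numbers $\theta,\eps>0$, time scales $t_0>t_1>\cdots$ and \emph{offsets} $\sigma_n\in\R$, we set
\begin{equation}\label{eq:data}
m_n\coloneqq\frac1{1+\theta}\Big(\frac{\theta}{1+\theta}\Big)^n,\qquad
\zeta_0\coloneqq0,\qquad\zeta_{n+1}\coloneqq\zeta_n+\sigma_n\theta^2m_nt_n .
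\end{equation}
\emph{Level $n$} is a smooth axisymmetric density of mass $m_n$, supported within distance $\eps m_nt_n$ of the ring with center $\zeta_ne_d$ and radius $cm_nt_n$. All levels are rescaled translates of one profile, and the initial density is their sum. The \emph{core} of level $n$ consists of all levels $j>n$. It has mass $\theta m_n$.

\begin{remark}[Mechanism of Theorem~\ref{thm:main}]
In suitable units, level $n$ has radius about $c(1+t)$. It stretches heights near its center by the factor $(1+t)^{1/c}$, which outgrows the radius. Thus level $n+1$ is ejected upward or downward, according to the sign of its small displacement. By conservation of the center of mass, level $n$ recoils in the opposite direction. This recoil is the displacement which level $n-1$ amplifies later. So a sign travels from small scales to large ones.

The offsets are too weak to change a sign which arrives from smaller scales. At the scale of the time step, however, no sign arrives. The forward scheme has too few steps to eject the core, and the backward scheme explodes the core, sending mass in both directions. There the offset decides, and we let the offsets alternate.
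\end{remark}

\section{Divergence for a Two-Point Target}\label{sec:two}

In applications the target is an empirical measure. Then the backward scheme can diverge without any fine structure in the data, as we prove in Appendix~\ref{app:two}.

\begin{theorem}\label{thm:two}
Let $d\ge6$, let $\eps>0$ be sufficiently small, and set
\[
\nu\coloneqq(1-\beta)\,\delta_0+\beta\,\delta_{\eps^{-2}e_6},\qquad\beta\coloneqq\tfrac{649}{2450}(1-\eps).
\]
There exist a four-dimensional sphere and a time $t^*>0$ such that, for the backward scheme of $\F_\nu$ starting at the uniform measure on this sphere, $\gamma_\tau(t^*)$ has two different accumulation points as $\tau\to0$. Each is the sum of an atom at $0$ and a uniform measure on a sphere, and the two atoms have different masses.
\end{theorem}

\begin{remark}[Mechanism of Theorem~\ref{thm:two}]
The sphere collapses onto the origin, although it carries more mass than the target has there. Once its size is of order $\tau$, each step transfers some mass to the origin, which weakens the attraction. The remaining mass overshoots the value at which the sphere would be at rest, and the sphere expands again. The overshoot depends on the position of the collapse time between two grid times.
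\end{remark}

\section{Conclusions}

For $d\ge3$, neither the backward nor the forward scheme defines a flow of the MMD with distance kernel on all of $\P_2(\R^d)$. A convergence theorem must restrict the concentration of the initial measure, and absolute continuity is not enough. Atoms of the target are a separate obstruction.

Our results do not cover $d=2$ or other Riesz exponents. We do not know how large $p$ can be in Theorem~\ref{thm:main}. Both constructions use symmetry and small parameters, and we do not claim that the effect is visible in typical computations. It would be interesting to know whether particle flows sampled from densities like \eqref{eq:data} remain random in the mean field limit.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first study the field of one ring. Then we reduce both schemes to recursions for neighboring levels, and show how a sign is created and passed on. We write $x=x'+x_de_d$ with $x'\perp e_d$, and call $\|x'\|$ the radius and $x_d$ the height of $x$. Constants $C$ and those in $O(\cdot)$ depend only on $d$.

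\subsection{The Field of a Ring}

With $c$ from \eqref{eq:c}, set
\[
V(\xi)\coloneqq\E\frac{\xi-c\omega}{\|\xi-c\omega\|},\qquad
\kappa(\xi)\coloneqq\E\frac1{\|\xi-c\omega\|},\qquad
\lambda\coloneqq\frac1c>\sqrt2,\qquad
h\coloneqq\sqrt{1-c^2}>c .
\]
The ring with center $o$ and radius $r$ has the field $V(c(x-o)/r)$. Further, let $\lambda'\coloneqq\frac{d-2}{d-1}\lambda$ and $\Lambda\coloneqq\diag(\lambda',\dots,\lambda',\lambda)$.

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[\upshape(i)] We have $V(\xi)=\xi$ on the ring with center $0$ and radius $c$, and $V(\xi)=\Lambda\xi+O(\|\xi\|^3)$.
\item[\upshape(ii)] Off this ring, $V(\xi)=\kappa(\xi)\xi-\chi(\xi)\xi'$, where $\chi(\xi)>0$ if $\xi'\ne0$.
\item[\upshape(iii)] We have $\kappa(\xi)\ge(\|\xi\|^2+c^2)^{-1/2}$. If $|\xi_d|\ge c$, then $\kappa(\xi)\le(\xi_d^2+c^2)^{-1/2}$.
\item[\upshape(iv)] The only fixed points of $V$ with $\xi_d\ne0$ are $\pm he_d$, and $\|DV(\pm he_d)\|<1$.
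\end{enumerate}
\end{lemma}

\begin{proof}
On the ring, $V$ is radial with length $\E[(1-\omega_1)/\|e_1-\omega\|]=c$. Off the ring, $V$ is smooth and odd. Differentiation gives $DV(0)=\Lambda$, and $DV(\pm he_d)$ is diagonal with entries $1-\frac{c^2}{d-1}$ and $c^2$. In (ii) we have $\chi(\xi)\xi'=c\,\E[\omega/\|\xi-c\omega\|]$, and pairing $\omega$ with $-\omega$ shows that $\chi>0$. By (ii), a fixed point with $\xi_d\ne0$ has $\kappa=1$ and $\xi'=0$, which gives (iv).

The first bound in (iii) is Jensen's inequality. For the second one let $\xi'=qe_1$. Write $\omega_1=\varrho\cos\varphi$ with $\varrho\in[0,1]$ and an independent uniform angle $\varphi$. Averaging over $\varphi$ yields
\[
\kappa(\xi)^2\le\E\|\xi-c\omega\|^{-2}\le\big((\|\xi\|^2+c^2)^2-4c^2q^2\big)^{-1/2}
=\big((\xi_d^2+c^2)^2+q^2(q^2+2\xi_d^2-2c^2)\big)^{-1/2}.\qedhere
\]
\end{proof}

We fix $\kappa_0<1$ and closed balls $U^\pm$ around $\pm he_d$, of a common radius at most $1/10$, on which $\|DV\|\le\kappa_0$. The next lemma shows that axisymmetric fields are regular away from the axis, however rough the measure is. Let $\varpi(s)\coloneqq s\log(e+1/s)$.

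\begin{lemma}\label{lem:mod}
Let $\sigma$ be an atomless axisymmetric measure of mass $m$, and let $\ell>0$.
\begin{enumerate}
\item[\upshape(i)] If $\sigma$ is carried by radii $\ge\ell$ and $o\in\R e_d$, then $\|\nabla\phi_\sigma(x)-\nabla\phi_\sigma(o)\|\le2m\|x-o\|/\ell$ for all $x$.
\item[\upshape(ii)] If $\sigma$ is carried by radii $\ge\ell$, or if $\|x'\|\ge\ell$, then $\|\nabla\phi_\sigma(x)-\nabla\phi_\sigma(\tilde x)\|\le Cm\,\varpi(\|x-\tilde x\|/\ell)$.
\item[\upshape(iii)] Changing the radius and the height of a ring of radius $\ge\ell$ by at most $w$ changes its field by at most $C\varpi(w/\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\big\|\frac z{\|z\|}-\frac{\tilde z}{\|\tilde z\|}\big\|\le2\min\{1,\|z-\tilde z\|/\|z\|\}$, which gives (i) at once. If $x'=\|x'\|e$ with a unit vector $e\perp e_d$, then $\|x-o-r\omega\|\ge\frac12\max\{r,\|x'\|\}\|e-\omega\|$. Since $d\ge3$, the event $\|e-\omega\|\le s$ has probability at most $Cs$. Hence $\E\min\{1,s/\|e-\omega\|\}\le C\varpi(s)$. This proves (iii), and also (ii) because $\sigma$ is a mixture of rings.
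\end{proof}

The following lemma describes the ejection from the center of an expanding ring. Its mirror image holds as well.

\begin{lemma}\label{lem:eject}
There exist $\eps_0>0$ and $C_0\ge1$ with the following property. Let
\[
\xi^{j+1}=\xi^j+\eta_j\big(V(\xi^j)-a_j\xi^j+e^j\big),\qquad0<\eta_j\le\eps_0,\quad|a_j-1|\le\eps_0,\quad\|e^j\|\le\eps_0 .
\]
\begin{enumerate}
\item[\upshape(i)] If $\xi^j\in U^+$, then $\xi^{j+1}\in U^+$.
\item[\upshape(ii)] Let $\delta\in(0,\frac12)$, $\|\xi^0\|\le\eps_0$ and $\xi^0_d\ge C_0\delta$. Assume that $e_d^j\ge-\delta$ whenever $\xi_d^j>0$. Then $\xi^j\in U^+$ as soon as $\eta_0+\dots+\eta_{j-1}\ge C_0\log(1/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This follows from $\|\xi^{j+1}-he_d\|\le(1-(1-\kappa_0)\eta_j)\|\xi^j-he_d\|+C\eps_0\eta_j$.

(ii) By Lemma~\ref{lem:V}(iii), $\kappa(qe_1)>1$ for $q\le c$. Let $q_1>c$ be the smallest number with $\kappa(q_1e_1)=1$. At $q_1e_1$ the radial component of $V(\xi)-\xi$ is negative by Lemma~\ref{lem:V}(ii). Choose $q_*<q_1$ close to $q_1$. Since $\kappa$ is lower semicontinuous, there is $\beta>0$ such that $\kappa\ge1+3\beta$ on the cylinder $\mathcal Z\coloneqq\{\|\xi'\|\le q_*,\,|\xi_d|\le\beta\}$, and such that the radial component of $V(\xi)-\xi$ is at most $-\beta$ near its lateral boundary. For small $\eps_0$ the sequence cannot leave $\mathcal Z$ sideways. If $C_0\ge1/\beta$, then $\xi_d^{j+1}\ge(1+\beta\eta_j)\xi_d^j$ as long as it stays in $\mathcal Z$. Hence it reaches the set $\mathcal Z'\coloneqq\{\|\xi'\|\le q_*,\,\beta\le\xi_d\le2\beta\}$ within time $\sum\eta_j\le C\log(1/\delta)$.

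Consider the gradient flow $\dot\xi=V(\xi)-\xi$ starting in $\mathcal Z'$. It is bounded, and $\|\xi'\|/\xi_d$ does not increase by Lemma~\ref{lem:V}(ii). So whenever $\xi_d=\beta$, we have $\xi\in\mathcal Z$ and $\dot\xi_d>0$. Thus $\xi_d\ge\beta$ for all times, and $\xi\to he_d$ by Lemma~\ref{lem:V}(iv). The ball concentric to $U^+$ with half its radius is invariant. By compactness, all these solutions lie in it at a common time. For small $\eps_0$, the sequence is then in $U^+$ by the usual error estimate for Euler's method, and it stays there by (i).
\end{proof}

We also need the motion around a ring which expands from a point inside a much larger ring. Let $P$ solve $\dot P=c+\lambda'P/(1+t)$ with $P(0)=0$, and consider
\begin{equation}\label{eq:limit}
\dot Y=V(cY/P)+\frac{\Lambda Y}{1+t}\quad\text{for }t>0,\qquad Y(0)=0 .
\end{equation}

\begin{lemma}\label{lem:H}
There is a function $H$ such that $H(t)/(1+t)^\lambda$ increases to a limit $I\in(0,3)$ and every Lipschitz solution of \eqref{eq:limit} on a bounded interval satisfies $|Y_d|\le H$. If $cY/P\in U^\pm$ for all small $t>0$, then $Y=\pm He_d$.
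\end{lemma}

\begin{proof}
On the axis, \eqref{eq:limit} reads $\dot H=H/\sqrt{H^2+P^2}+\lambda H/(1+t)$. Let $H_s$ be the solution with $H_s(0)=s>0$, and let $H$ be the decreasing limit as $s\to0$. Since $hP/c$ is a subsolution, $H_s\ge H\ge hP/c\ge P$. The derivative of $H/(1+t)^\lambda$ lies in $(0,(1+t)^{-\lambda}]$, so $0<I\le1/(\lambda-1)<3$. By Lemma~\ref{lem:V}(ii) and (iii), $|Y_d|$ is a subsolution wherever $|Y_d|\ge P$. Hence $|Y_d|\le H_s$ for all $s$.

The number $\bar h\coloneqq\limsup_{t\to0}H(t)/t\in[h,1]$ satisfies $\bar h\le\bar h/\sqrt{\bar h^2+c^2}$, so $\bar h=h$. Thus $cH/P\to h$ as $t\to0$. If $cY/P\in U^+$ for small $t$, then $D\coloneqq\|Y-He_d\|$ satisfies $\dot D\le(\kappa_0/t+\lambda)D$ for small $t$, because $P\ge ct$. Since $D=O(t)$ and $\kappa_0<1$, we get $D=0$ for small $t$. This persists, because $V$ is smooth near the axis.
\end{proof}

\subsection{Reduction to Neighboring Levels}

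The parameters are chosen in the following order. A number $\alpha\in(0,\frac12)$, depending only on $d$, is determined in Proposition~\ref{prop:backward}. Next we fix a large integer $A$, and then a small $\theta$. All statements below hold for $A$ large enough and $\theta$ small enough depending on $A$, uniformly in the remaining data. Constants in $O_A(\cdot)$ may depend on $A$. Set
\[
S\coloneqq\theta^{-5C_0},\qquad T\coloneqq S\theta^{-4},\qquad\sigma_*\coloneqq(1-\alpha)I<3 .
\]
We choose $t_{-1}>0$ with $4LSt_{-1}\le1$ and assume throughout that
\[
T_n\coloneqq t_{n-1}/t_n\ge T,\qquad|\sigma_n|\le\sigma_*\qquad(n\ge0).
\]

A particle belongs forever to the level in which it starts. The joint law of the particles is axisymmetric. For the backward scheme this holds because the step is unique and $X$ is an equivariant function of $X^+$. By convexity, the field of an axisymmetric measure never points toward the axis. So the radial velocity at $x$ is at least $-L\|x'\|$. Each particle stays in a fixed half-plane bounded by the axis, which for the backward scheme follows by rotating the minimizer of $G_x$. Consequently, up to time $2St_{-1}$ no particle loses more than half of its radius, and level $j$ is carried by radii $\ge cm_jt_j/4$.

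In the \emph{units of level $n$}, we measure mass in $m_n$, time in $t_n$ and length in $m_nt_n$. Both schemes keep their form in these units. The \emph{width} of a level is the diameter of its support in the coordinates $(\|x'\|,x_d)$.

\begin{lemma}\label{lem:thin}
There is a number $\eps(\theta,T_n)\in(0,\theta^5]$, depending only on $d$, $\theta$ and $T_n$, with the following property. Assume that $\eps\le\eps(\theta,T_n)$. For the backward scheme, assume also that $\tau\le\eps(\theta,T_n)t_n$. Then level $n$ has width at most $\theta^5m_nt_n$ at all grid times up to $2St_{n-1}$.
\end{lemma}

\begin{proof}
We use the units of level $n$. At radii $\ge c/4$, the field of the levels $j\ge n$ has modulus of continuity $C\varpi$ by Lemma~\ref{lem:mod}(ii). The target has Lipschitz constant $Lt_n\le1$. Since $m_j/m_n\le t_j/t_n$, a level $j<n$ contributes the modulus $C\frac{t_n}{t_j}\big(1+\log\frac{t_j}{t_n}\big)\varpi$, and these factors have a bounded sum. So the width satisfies $w^+\le w+C\tau\varpi(w)$ in the forward scheme and $w^+\le w+C\tau\varpi(w^+)$ in the backward scheme. In the second case, $w^+\le w+C\tau$ as long as $w\le1$, so that $w+C\tau$ obeys the first inequality. Thus $w$ is bounded by the solution of $\dot w=C\varpi(w)$ with initial value $C\eps(\theta,T_n)$, as long as this solution is below $1$. Since $\int_0^1\!\d s/\varpi(s)=\infty$, the solution tends to zero on $[0,2ST_n]$ together with its initial value.
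\end{proof}

Under the assumptions of Lemma~\ref{lem:thin}, we call level $n$ \emph{resolved}. Let this be the case, let $\tau\le t_{n-1}$, and use the units of level $n$. Denote by $o=o_n$ the center of mass of level $n$ and by $r=r_n$ its mean radius, and put $y\coloneqq X-o$. Let $f$ be the field of the core, so that $\|f\|\le\theta$. Let $b$ be the field of the levels $j<n$ minus $\nabla\phi_\nu$. A bar denotes the average over level $n$. We consider grid times $t\le(A+1)T_n$.

By Lemma~\ref{lem:mod}(i) and Gronwall's inequality, the particles of all levels $j\ge n$ satisfy
\begin{equation}\label{eq:apriori}
\|b(X)-b(o)\|\le C\|y\|/T_n,\qquad\|y\|\le C(1+t)e^{Ct/T_n}.
\end{equation}
By Lemma~\ref{lem:mod}(iii), the field of level $n$ is $V(c(x-o)/r)+O(\theta^4)$, uniformly in $x$. Hence \eqref{eq:sym}, \eqref{eq:particles} and Lemma~\ref{lem:V}(i) give
\begin{equation}\label{eq:rec}
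\begin{aligned}
y^+&=y+\tau\big(V(cy/r)+f(X)-\bar f+b(X)-\bar b+O(\theta^4)\big),\qquad
\bar f=-\int_{\text{core}}V(cy/r)+O(\theta^4),\\
r^+&=r+\tau\big(c+\overline{b_{\rm rad}}+O(\theta)\big),
\end{aligned}
\end{equation}
where $b_{\rm rad}$ is the radial component of $b$. In the backward scheme, the terms with $f$ and $b$ are evaluated at time $t+\tau$. There we have replaced $V(cy^+/r^+)$ by $V(cy/r)$, which costs $O(\theta^4)$ by Lemma~\ref{lem:mod}, since $\tau\le\theta^5$.

Now let $\tau\le t_n$, that is, $\tau\le1$ in the present units. For a core particle, $\xi\coloneqq cy/r$ satisfies
\begin{equation}\label{eq:xi}
\xi^+=\xi+\eta\big(V(\xi)-a\xi+e\big),\qquad\eta=\frac{c\tau}{r^+},\quad a=\frac{r^+-r}{c\tau},
\end{equation}
with $e=f(X)-\bar f+b(X)-\bar b+O(\theta^4)$. By \eqref{eq:apriori} there is $\delta_0>0$, depending only on $d$, such that $|a-1|,\|e\|\le\eps_0$ and $\frac12\le\frac{r}{c(1+t)}\le2$ for $t\le\delta_0T_n$. So Lemma~\ref{lem:eject} applies to \eqref{eq:xi} for $A\le t\le\delta_0T_n$. For $t\le2S$, the terms with $b$ are $O(\theta^4)$, and $r=c(1+t)(1+O(\theta))$.

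The \emph{reading time} of level $n$ is the first grid time $t\ge S$. We say that level $n$ \emph{has sign} $\pm$ if, at this time, $\xi\in U^\pm$ for a fraction at least $1-\theta$ of its core. We say that level $n$ is \emph{split} if each of $U^+$ and $U^-$ contains a fraction at least $\alpha$. The next lemma shows that these properties are decided at the first grid time $t_A\ge A$. We write
\[
\Pi(t)\coloneqq\prod_{0\le j\tau<t}\Big(1+\frac{\lambda\tau}{1+j\tau}\Big),\qquad u\coloneqq(o_{n+1}-o_n)_d .
\]
Note that $\Pi(t)\ge(1+t)^\lambda/C$ for $\tau\le1$, and that $\Pi(t)=(1+t)^\lambda+O_A(\tau)$ for $t\le t_A$.

\begin{lemma}\label{lem:early}
Let level $n$ be resolved and $\tau\le t_n$. In the units of level $n$, the following holds.
\begin{enumerate}
\item[\upshape(i)] For $t\le t_A$, the core has mean height $\theta^2\sigma_n\Pi+O_A(\theta^3)$ relative to $o$, and its particles satisfy
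\[
y=O_A(\theta),\qquad y^+=y+\tau\Big(\frac{\Lambda y}{1+t}+f(X)+O_A(\theta^2)\Big).
\]
\item[\upshape(ii)] A core particle with $\pm y_d(t_A)\ge7C_0A\theta$ has $\xi\in U^\pm$ at the reading time.
\item[\upshape(iii)] If level $n+1$ is resolved as well and $\pm u(t_A)\ge7C_0A\theta^2$, then level $n$ has sign $\pm$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Initially $y=O(\theta^2)$, and the mean height is $\theta^2\sigma_n+O(\theta^3)$. Since $\|V(\xi)\|\le C\|\xi\|$, we obtain $y=O_A(\theta)$ from \eqref{eq:rec}. Then $V(cy/r)=\frac cr\Lambda y+O_A(\theta^3)$ and $\bar f=O_A(\theta^2)$, which gives the recursion. The mean of $f$ over the core vanishes by \eqref{eq:sym}. So the mean height $z$ satisfies $z^+=z+\tau\big((1+\theta)z/r+O_A(\theta^3)\big)$, and the claim follows.

(ii) We apply Lemma~\ref{lem:eject}(ii) from time $t_A$ on, with $\delta=3\theta$. Up to the reading time we have $\|e\|\le3\theta$. At time $t_A$ we have $\|\xi\|\le\eps_0$ and $r\le2cA$, hence $\pm\xi_d\ge C_0\delta$. The steps $\eta$ add up to at least $\frac12\log\frac{S+2}{A+3}\ge2C_0\log(1/\theta)$.

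(iii) Take the upper sign and a particle of level $n+1$. The core of level $n+1$ has mass at most $\theta^2$, so it contributes at most $2\theta^2$ to $|e_d|$. Level $n+1$ is thin. Therefore it contributes $O(\theta^4)$ to $f_d(X)$ by Lemma~\ref{lem:V}(i), and it contributes $\frac{m_{n+1}}{m_n}V_d(\xi)+O(\theta^4)$ to $-\bar f_d$. Since $V_d(\xi)>0$ for $\xi_d>0$, we get $e_d\ge-3\theta^2$ whenever $\xi_d>0$. As in (ii), but with $\delta=3\theta^2$, all of level $n+1$ ends up in $U^+$. This is the fraction $1/(1+\theta)$ of the core.
\end{proof}

Finally, we express $u$ through the core of level $n+1$. Let levels $n$ and $n+1$ be resolved and $\tau\le t_n$. We keep the time unit $t_n$. For the particles in the core of level $n+1$ we set, in the original length unit,
\[
Y\coloneqq\frac{X-o_{n+1}}{m_{n+1}t_n},\qquad P_\theta\coloneqq\frac{r_{n+1}}{m_{n+1}t_n}.
\]
Then $P_\theta(0)=O(\theta^4)$ and $Y(0)=O(\theta^2)P_\theta(0)$. By Lemma~\ref{lem:early}(i), $Y$ and $P_\theta$ are $O_A(1)$ for $t\le t_A$. On the core of level $n$, the target and the levels $j\le n$ together produce the velocity $b(o)+\frac cr\Lambda y+O_A(\theta^3)$ in the units of level $n$. We insert this as the outer field into \eqref{eq:rec} for level $n+1$ and obtain
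\begin{equation}\label{eq:Y}
Y^+=Y+\tau\Big(V(cY/P_\theta)+\frac{\Lambda Y}{1+t}+O_A(\theta)\Big),\qquad
P_\theta^+=P_\theta+\tau\Big(c+\frac{\lambda'P_\theta}{1+t}+O_A(\theta)\Big).
\end{equation}
Relative to $o_n$, the core of level $n$ has mean height $u+(\frac\theta{1+\theta})^2\,\E Y_d$, where $\E$ averages over the core of level $n+1$. So Lemma~\ref{lem:early}(i) yields the recoil formula
\begin{equation}\label{eq:recoil}
u=\theta^2\big(\sigma_n\Pi-\E Y_d+O_A(\theta)\big)\qquad\text{for }t\le t_A .
\end{equation}

\subsection{Creation and Transfer of a Sign}

We start with the two mechanisms which act at the scale of the time step.

\begin{proposition}\label{prop:forward}
Consider the forward scheme with $\tau=t_n$. If levels $n$ and $n+1$ are resolved and $\sigma_n=\pm\sigma_*$, then level $n$ has sign $\pm$.
\end{proposition}

\begin{proof}
There are only $A$ steps up to $t_A=A$. Initially $Y/P_\theta=O(\theta^2)$, and $P_\theta\ge c/2$ from the first step on. By induction, \eqref{eq:Y} gives $Y=O_A(\theta)$. Hence $\pm u(A)\ge\theta^2\big(\sigma_*A^\lambda/C-O_A(\theta)\big)$ by \eqref{eq:recoil}. Since $\lambda>1$, Lemma~\ref{lem:early}(iii) applies for large $A$.
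\end{proof}

For the backward scheme we use the near monotonicity of a Rayleigh quotient, a familiar tool for gradient flows of homogeneous functionals \cite{BB}.

\begin{proposition}\label{prop:backward}
There is $\alpha\in(0,\frac12)$, depending only on $d$, such that the following holds for the backward scheme. If level $n$ is resolved, $\sigma_n=0$ and $t_{n+1}\le\theta\tau$, then level $n$ is split.
\end{proposition}

\begin{proof}
We use the units of level $n$, in which $\tau\le\theta^5$. Let $X$ be a random core particle and $Z\coloneqq(X-\E X)/\theta$. By assumption, $Z(0)=O(\theta\tau)$. For $t\le1$, \eqref{eq:rec} gives $Z^+-Z=O(\tau)$. For a random vector $W$ with an independent copy $\tilde W$, put
\[
\|W\|_2\coloneqq(\E\|W\|^2)^{1/2},\qquad\Phi(W)\coloneqq\tfrac12\E\|W-\tilde W\|,\qquad Q(W)\coloneqq\Phi(W)/\|W\|_2\le1 .
\]
Let $Q_k$ be the supremum of $Q$ over $\R^k$-valued $W$. Then $\frac12Q_k^2$ is the maximum of $\Phi(W)-\frac12\|W\|_2^2$. By Lemma~\ref{lem:prox} it is attained for exactly one law, namely $\prox_{\mathcal E_K}(\delta_0)$. This law is rotation invariant and differs from $\delta_0$, so it is not carried by a hyperplane. It follows that $Q_{d-1}<Q_d$.

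\emph{1. The core acquires vertical variance.}
In a backward step, vary only the new positions of the core and keep their mean. Let $\psi$ be the potential of the levels $j\le n$ at the new time, minus $\phi_\nu$. After division by $\theta^3$, we find that $Z^+$ maximizes
\[
\Phi(W)+\E R(W)-\tfrac1{2\tau}\|W-Z\|_2^2
\]
among all centered $W$. Here $R(z)\coloneqq\theta^{-2}\big(\psi(x+\theta z)-\psi(x)-\theta\langle\nabla\psi(x),z\rangle\big)$ with $x=\E X^+\in\R e_d$. By Lemma~\ref{lem:mod}(i), $\|\nabla R(z)\|\le C\|z\|$.

In the first step we compare with a vector $W$ such that $W/\tau$ has the law $\prox_{\mathcal E_K}(\delta_0)$. This gives
\[
\tfrac\tau2Q(Z^+)^2\ge\Phi(Z^+)-\tfrac1{2\tau}\|Z^+\|_2^2\ge\tfrac\tau2Q_d^2-C\theta\tau,
\]
so that $Q(Z(\tau))\ge Q_d-C\theta$. In the later steps with $t\le1$ we use two competitors. The first is $W=\|Z^+\|_2Z/\|Z\|_2$, which satisfies $\|W-Z\|_2\le\|Z^+-Z\|_2$. The second is $W=Z+\tau Q(Z)Z/\|Z\|_2$. Since $|\E R(Z^+)-\E R(W)|\le C\tau(\|Z^+\|_2+\|W\|_2)$ in both cases, they yield
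\[
Q(Z^+)\ge Q(Z)-C\tau,\qquad\Phi(Z^+)\ge\Phi(Z)+\tfrac\tau2Q(Z)^2-C\tau(t+\tau).
\]
Hence there is a small $t_*>0$, depending only on $d$, such that $Q(Z)\ge\frac12(Q_d+Q_{d-1})$ and $\|Z\|_2\ge\Phi(Z)\ge1/C$ at the first grid time after $t_*$. Since $\Phi(Z)\le Q_{d-1}\|Z\|_2+\|Z_d\|_2$, we get $\|Z_d\|_2\ge1/C$ at this time.

\emph{2. The variance is amplified.}
Put $N\coloneqq Z_d/\Pi$ and $F\coloneqq f_d(X^+)/\theta$. Then $|F|\le1$, and $\E F=0$ and $\E[FN^+]\ge0$ by \eqref{eq:sym}. Lemma~\ref{lem:early}(i) gives $N^+=N+\tau(F+O_A(\theta))/\Pi^+$. Since $\int_0^\infty(1+t)^{-\lambda}\d t<3$, we have $|N|\le3$ up to time $t_A$. Moreover,
\[
\E(N^+)^2-\E N^2=2\E[N^+(N^+-N)]-\E(N^+-N)^2\ge-O_A(\theta\tau).
\]
Thus there is $\alpha>0$, independent of $A$, such that $\E N^2\ge24\alpha$ at time $t_A$. As $\E N=0$ and $|N|\le3$, the positive and the negative part of $N$ both have mean at least $4\alpha$. So each of the events $\pm N\ge\alpha$ has probability at least $\alpha$. Since $\sigma_n=0$, Lemma~\ref{lem:early}(i) shows that $\pm y_d(t_A)\ge\frac12\alpha\theta A^\lambda$ on these events. For large $A$, Lemma~\ref{lem:early}(ii) concludes the proof.
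\end{proof}

The next proposition holds for both schemes. It needs no information on the levels $j>n+1$ other than their position at the reading time of level $n+1$.

\begin{proposition}\label{prop:transfer}
Let levels $n$ and $n+1$ be resolved and $\tau\le t_{n+1}$.
\begin{enumerate}
\item[\upshape(i)] If level $n+1$ has sign $\pm$, then level $n$ has sign $\mp$.
\item[\upshape(ii)] If level $n+1$ is split and $\sigma_n=\pm\sigma_*$, then level $n$ has sign $\pm$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A$ be so large that $H(A)\ge(1-\frac\alpha2)I(1+A)^\lambda$ and $\frac\alpha2I(1+A)^\lambda>7C_0A$. Suppose that the assertion fails for a sequence of data with $\theta\to0$. In the time unit $t_n$, the step size and the reading time of level $n+1$ are $O(\theta^4)$. By \eqref{eq:Y}, we have $P_\theta\to P$, and the polygonal paths $Y$ are uniformly Lipschitz on $[0,t_A]$. Every limit of such paths solves \eqref{eq:limit}. A particle with $cY/P_\theta\in U^\pm$ at the reading time of level $n+1$ keeps this property up to time $\delta_0$, by Lemma~\ref{lem:eject}(i). Lemma~\ref{lem:H} now shows that $Y_d(t_A)\to\pm H(A)$ uniformly over these particles, and that $|Y_d(t_A)|\le H(A)+o(1)$ uniformly over all particles.

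In case (i) we obtain $\E Y_d(t_A)\to\pm H(A)$. Then \eqref{eq:recoil} gives
\[
\mp u(t_A)/\theta^2\ge H(A)-\sigma_*(1+A)^\lambda-o(1)\ge\tfrac\alpha2I(1+A)^\lambda-o(1).
\]
In case (ii) we obtain $|\E Y_d(t_A)|\le(1-2\alpha)H(A)+o(1)$, and therefore
\[
\pm u(t_A)/\theta^2\ge\big(\sigma_*-(1-2\alpha)I\big)(1+A)^\lambda-o(1)=\alpha I(1+A)^\lambda-o(1).
\]
In both cases Lemma~\ref{lem:early}(iii) yields the assertion for small $\theta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{1. The density.} Fix $A$ and $\theta$ as above, and set
\[
\eps_1\coloneqq\eps(\theta,T),\qquad T'\coloneqq\max\{T,1/(\theta\eps_1)\},\qquad\eps\coloneqq\min\{\eps_1,\eps(\theta,T')\}.
\]
Choose an even $k\ge4$ with $T^{1-k}\le\eps$. For $i\ge1$, let $T_{ik+1}\coloneqq T'$ and $\sigma_{ik-1}\coloneqq(-1)^i\sigma_*$. Let $T_n\coloneqq T$ and $\sigma_n\coloneqq0$ in all other cases. The levels have disjoint supports which shrink to one point. Level $n$ is bounded by a fixed multiple of $m_n(m_nt_n)^{-d}$, which grows at most geometrically. Since $m_n$ decays geometrically, the density lies in $L^p$ for $p>1$ close to $1$.

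\emph{2. The signs.} For the backward scheme take $\tau_i\coloneqq\eps_1t_{ik}$. All levels $n\le ik$ are resolved. This is clear if $T_n=T$, and otherwise $\tau_i\le T^{1-k}t_n\le\eps t_n$. Moreover, $t_{ik+1}\le\theta\tau_i$. So level $ik$ is split by Proposition~\ref{prop:backward}, and level $ik-1$ has sign $(-1)^i$ by Proposition~\ref{prop:transfer}(ii). For the forward scheme take $\tau_i\coloneqq t_{ik-1}$. All levels are resolved, and level $ik-1$ has sign $(-1)^i$ by Proposition~\ref{prop:forward}. Both sequences $\tau_i$ are geometric. In both cases, Proposition~\ref{prop:transfer}(i) shows that every level $n<ik$ has sign $(-1)^{i+n+1}$.

\emph{3. Divergence at the times $St_n$.} Fix $n$ and use its units. At the reading time, the levels $j\ge n$ have radii at most $CS$, while all other levels have radii at least $cT/4$. So a fixed continuous cutoff extracts the levels $j\ge n$ from $\gamma_{\tau_i}(St_n)$. Consider the third central moment of the height of this part. If level $n$ has sign $+$, then a mass of at least $\theta(1-\theta)$ has $y_d\ge0.6\,S(1-C\theta)$. The rest of the core has mass at most $\theta^2$ and $y_d=O(S)$. Level $n$ and the center of mass have $y_d=O(\theta S)$. So the moment is at least $\theta S^3/10$. For the sign $-$, it is at most $-\theta S^3/10$. All measures are supported in one compact set, and the extracted mass is fixed. Hence the moment is uniformly continuous in $W_2$ on them, which proves the claim for $t=St_n$.

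\emph{4. All times.} We use a discrete form of the fact that the time-reversed flow is stable, cf.\ \cite{CDFLS}. Given $t>0$, choose $n$ with $St_n\le t$. Interpolate the particles $X,\tilde X$ of two runs with step sizes $\tau,\tilde\tau$ linearly in time, and couple them optimally at time $t$. For any random vectors $W\sim\mu$ and $\tilde W\sim\tilde\mu$ with atomless laws, symmetrization and the monotonicity of $z\mapsto z/\|z\|$ give
\[
\E\langle W-\tilde W,\nabla\phi_\mu(W)-\nabla\phi_{\tilde\mu}(\tilde W)\rangle\ge0 .
\]
We apply this at the grid times at which the velocities in \eqref{eq:particles} are evaluated. Since speeds and supports are bounded on $[0,t]$, we obtain
\[
\tfrac{\mathrm d}{\mathrm ds}\E\|X(s)-\tilde X(s)\|^2\ge-2L\,\E\|X(s)-\tilde X(s)\|^2-C'(\tau+\tilde\tau),
\]
with $C'$ independent of the step sizes. By Gronwall's inequality,
\[
W_2\big(\gamma_{\tau_i}(t),\gamma_{\tau_{i+1}}(t)\big)\ge e^{-Lt}\,W_2\big(\gamma_{\tau_i}(St_n),\gamma_{\tau_{i+1}}(St_n)\big)-o(1).
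\]
Together with Step 3, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

We show that all iterates are sums of an atom and a sphere, and then analyze the resulting recursion in three variables. The notation is independent of Appendix~\ref{app:main}.

Let $\omega$ be uniform on the unit sphere of $\R^5\subset\R^d$. For $x=(x_1,x_2)\in(0,\infty)\times\R$, let $\sigma_x$ be the law of $x_1\omega+x_2e_6$. We identify $x$ with the point $x_1e_1+x_2e_6$ and write $n(\vartheta)\coloneqq(\sin\vartheta,\cos\vartheta)$. By \cite[Lemma~8]{FM},
\begin{equation}\label{eq:F}
\E\|\xi e_1-\omega\|={}_2F_1\big(-\tfrac12,-2;\tfrac52;\xi^2\big)=1+\tfrac25\xi^2-\tfrac1{35}\xi^4,\qquad0\le\xi\le1 .
\end{equation}
Thus $\phi_{\sigma_x}(x)=2cx_1$ and $\nabla\phi_{\sigma_x}(x)=ce_1$ with $c=\frac{24}{35}$. We set
\[
a\coloneqq\tfrac{1+c^2}2=\tfrac{1801}{2450},\qquad b\coloneqq\tfrac{1-c^2}2=\tfrac{649}{2450},\qquad
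s\coloneqq\tfrac ca=\tfrac{1680}{1801},\qquad g\coloneqq\tfrac ba=\tfrac{649}{1801}.
\]
Then $s^2+g^2=1$, $cs=1-g$ and $a=1/(1+g)$. Define $\vartheta_*$ by $n_*\coloneqq n(\vartheta_*)=(s,g)$. For a unit vector $n=n(\vartheta)$ and $k,\alpha>0$, let
\[
\Psi_{k,\alpha,n}(y)\coloneqq k\|y-n\|^2+\alpha\big(\|y\|-\langle n,y\rangle\big)-\big(\phi_{\sigma_n}(y)-\phi_{\sigma_n}(n)-\langle ce_1,y-n\rangle\big),\qquad y\in\R^d .
\]
Note that $\Psi_{k,\alpha,n}(0)=k-1+c\sin\vartheta$. So $\Psi_*\coloneqq\Psi_{g,a,n_*}$ vanishes at $0$ and at $n_*$. The following inequality will verify the condition of Lemma~\ref{lem:prox}.

\begin{lemma}\label{lem:key}
There is $c_0>0$ such that $\Psi_*(y)\ge c_0\|y\|\,\|y-n_*\|^2$ for $\|y\|\le10$.
\end{lemma}

\begin{proof}
With $R\coloneqq\|y\|$ and $z\coloneqq y_6$, we have $\Psi_*=N-\phi$, where $\phi\coloneqq\phi_{\sigma_{n_*}}$ and
\[
N\coloneqq1-g+g\|y-n_*\|^2+aR-bz>0 .
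\]
Rotating the first five coordinates of $y$ to $qe_1$ with $q\ge0$ lowers $\Psi_*$ by $g$ times the decrease of $\|y-n_*\|^2$. For $c_0\le g/10$, we may therefore assume that $y$ has this form. Put $A\coloneqq1+R^2-2gz$ and $t\coloneqq2sq/A$. Then $\|y-n_*\|^2=A(1-t)$ and $\phi^2=A\psi(t)^2$, where $\psi(t)\coloneqq\E\sqrt{1-t\omega_1}$. Since $q+2gRz\le R\sqrt{1+4g^2R^2}\le R(1+R^2)$, we have $t\le\min\{1,2sR\}$.

We claim that, with $\gamma\coloneqq1-2c^2=\frac{73}{1225}$,
\begin{equation}\label{eq:psi}
\psi(t)^2\le1-\gamma t+\tfrac1{10}t(1-t).
\end{equation}
Write $t=2\xi/(1+\xi^2)$, so that $\sqrt{1+\xi^2}\,\psi(t)$ is given by \eqref{eq:F}. After dividing out $\xi(1-\xi)^2$, the claim becomes
\[
(1+\xi^2)(146+47\xi-52\xi^2-25\xi^3+2\xi^4+\xi^5)\le245 .
\]
The left side equals $238$ at $\xi=1$. Its derivative $(1-\xi)(47+235\xi+301\xi^2+101\xi^3-19\xi^4-7\xi^5)$ is nonnegative on $[0,1]$. This proves \eqref{eq:psi}.

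Let $u\coloneqq R-\langle n_*,y\rangle\ge0$ and $v\coloneqq sz-gq$. Then
\[
q=s(R-u)-gv,\qquad z=g(R-u)+sv,\qquad v^2\le2Ru,\qquad\|y-n_*\|^2=(1-R)^2+2u .
\]
By \eqref{eq:psi}, $\phi^2\le A-2\gamma sq+\frac s5R(1-R)^2+\frac u5$. Further, $N=N_1+(2+b)gu-bsv$ with $N_1\coloneqq1+(1-3g)R+gR^2$. Using $N^2\ge N_1^2+2N_1(N-N_1)$ and $\gamma s^2=(3g-1)(1-g)$, we obtain
\[
N^2-\phi^2\ge B_0\,R(1-R)^2+B_1u+B_2v,
\]
where, with $M\coloneqq\max\{1,R\}$,
\begin{align*}
B_0&=g(2-4g)-\tfrac s5+g^2R\ \ge\ 0.014+0.12R,\\
B_1&=2(2+b)gN_1-2(g^2+\gamma s^2)-\tfrac15\ \ge\ 1.068-0.133R+0.588R^2\ \ge\ 0.05+M,\\
|B_2|&=2bs\,|1-R|\,(1-2g+gR)\ \le\ \tfrac12|1-R|\,(0.28+0.361R).
\end{align*}
Young's inequality gives
\[
|B_2v|\le Mu+\frac{(0.28+0.361R)^2}{8M}R(1-R)^2\le Mu+(0.01+0.05R)R(1-R)^2 .
\]
Hence $N^2-\phi^2\ge0.004\,R(1-R)^2+0.05\,u$. Dividing by the bounded function $N+\phi$ proves the lemma.
\end{proof}

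From now on, constants in $O(\cdot)$ are independent of $\eps$ and $\tau$. Let $m_*\coloneqq1-\eps$, so that $\beta=bm_*$. We consider measures
\[
\mu_{m,x}\coloneqq(1-m)\delta_0+m\sigma_x,\qquad x=\tau\rho\,n(\vartheta),
\]
in the range
\begin{equation}\label{eq:range}
m\le1,\qquad m=1+O(\eps),\qquad\vartheta=\vartheta_*+O(\eps),\qquad\rho\ge g,\qquad\|x\|=O(1).
\end{equation}
Given a new mass $\tilde m=1+O(\eps)$, let $\tilde x=\tau\tilde\rho\,n(\tilde\vartheta)$ be the minimizer over $y\in\R^2$ of the strictly convex function
\[
\tfrac1{2\tau}\|y-x\|^2+(\tilde m-\beta)\|y\|+\beta\|y-(0,\eps^{-2})\|-c\tilde my_1 .
\]
It depends continuously on $(\tilde m,x,\tau)$. It is nonzero, because $\|\rho\,n(\vartheta)+(c\tilde m,\beta)\|>\tilde m-\beta$. Hence
\begin{equation}\label{eq:step}
(\tilde\rho+\tilde m-\beta)\,n(\tilde\vartheta)=\rho\,n(\vartheta)+(c\tilde m,\beta)+O(\eps^2).
\end{equation}

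\begin{lemma}\label{lem:step}
There is a continuous function $h$ of $(\tilde m,\tilde x,\tau)$ with
\begin{equation}\label{eq:h}
h=\tilde\rho-2\tilde m(1-c\sin\tilde\vartheta)+O(\eps^2)
\end{equation}
such that the following holds in the range \eqref{eq:range} for small $\eps$. If $\tilde m\le m$, $h\ge0$ and $(m-\tilde m)h=0$, then $\prox_{\tau\F_\nu}(\mu_{m,x})=\mu_{\tilde m,\tilde x}$.
\end{lemma}

\begin{proof}
Consider the plan which leaves the atom in place, sends the mass $m-\tilde m$ uniformly from the sphere to $0$, and moves the rest from $x_1\omega+x_2e_6$ to $\tilde x_1\omega+\tilde x_2e_6$. We check the condition of Lemma~\ref{lem:prox}. By symmetry it suffices to consider $G_x$ and $G_0$. Put $n\coloneqq n(\tilde\vartheta)$, $k\coloneqq\tilde\rho/(2\tilde m)$ and $\alpha\coloneqq1-\beta/\tilde m=a+O(\eps)$.

By construction $\nabla G_x(\tilde x)=0$. Therefore
\[
G_x(\|\tilde x\|y)-G_x(\tilde x)=\tilde m\|\tilde x\|\,\Psi(y),\qquad\Psi\coloneqq\Psi_{k,\alpha,n}+E .
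\]
Here $E\ge0$ is the rescaled potential of the distant target atom minus its tangent plane at $n$. On $\{\|y\|\le10\}$, it is $O(\eps^2)$ in $C^2$. We define $h\coloneqq2\tilde m\Psi(0)$, which gives \eqref{eq:h}. We must show that $\Psi(0)\ge0$ implies $\Psi\ge0$. Then $\tilde x$ minimizes $G_x$, and so does $0$ if $h=0$.

Since $\Psi$ increases with $k$, we may lower $k$ until $\Psi(0)=0$. Then $k=g+O(\eps)$. For $\|y\|\ge10$ we have $\Psi(y)\ge k\|y-n\|^2-2\|y-n\|>0$. On $\{\|y\|\le10\}$, the difference $\Psi-\Psi_*$ vanishes at $0$ and has Lipschitz constant $o(1)$ as $\eps\to0$. By Lemma~\ref{lem:key}, $\Psi\ge0$ outside any fixed ball around $n_*$ if $\eps$ is small. The Hessian of $\phi_{\sigma_n}$ at $y$ is jointly continuous in $(n,y)$, because the inverse distance is uniformly integrable on a four-dimensional sphere. The Hessian of $\Psi_*$ at $n_*$ is positive definite by Lemma~\ref{lem:key}. So $\Psi$ is convex on a small fixed ball around $n_*$. As $\Psi$ and $\nabla\Psi$ vanish at $n$, we have $\Psi\ge0$ there too.

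It remains to show that $0$ minimizes $G_0$. With $R\coloneqq\|y\|$, convexity of the distant potential gives
\[
\frac{G_0(\|\tilde x\|y)-G_0(0)}{\tilde m\|\tilde x\|}\ge kR^2+\alpha R-(1-\alpha)y_6+1-\phi_{\sigma_n}(y).
\]
Here $k\ge0.35$ since $h\ge0$. Also $\alpha\ge0.73$ and $|1-\alpha-\cos\tilde\vartheta|\le0.1$. For $R\le3$, the bound $\phi_{\sigma_n}(y)\le1+\frac12R^2-y_6\cos\tilde\vartheta$ shows that the right side is at least $R(0.63-0.15R)\ge0$. For $R\ge3$, the bound $\phi_{\sigma_n}(y)\le1+R$ shows that it is at least $R(0.35R-0.54)\ge0$.
\end{proof}

We call a step \emph{free} if $\tilde m=m$. Let $n(\vartheta(m))$ be the direction of $(cm,\beta)$. By \eqref{eq:step}, $n(\tilde\vartheta)$ is a positive combination of $n(\vartheta)$ and $(cm,\beta)+O(\eps^2)$. Moreover, $m-\beta-\|(cm,\beta)\|=g(m-m_*)+O(\eps^2)$. So a free step satisfies, for every size of $\rho$,
\begin{equation}\label{eq:free}
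|\tilde\vartheta-\vartheta(m)|\le\max\{|\vartheta-\vartheta(m)|,\,O(\eps^2)\},\qquad
\tilde\rho=\rho-g(m-m_*)+O(\eps^2).
\end{equation}
Thus the sphere moves toward the origin for $m>m_*$ and away from it for $m<m_*$. Mass is transferred only when $\rho$ is close to $2g$. There we use the variables $M,D,B$ given by
\[
m=m_*(1+\eps M),\qquad\rho=m_*g(2+\eps D),\qquad\vartheta=\vartheta_*+\eps sgB,
\]
and the constants $\eta\coloneqq a/(a+2g)\approx0.5049$ and $\kappa\coloneqq2g(1-g)\approx0.4610$. On bounded sets, \eqref{eq:step} and \eqref{eq:h} read, up to errors $O(\eps)$,
\begin{equation}\label{eq:lin}
\tilde D=D-\tilde M,\qquad\tilde B=B+\eta(\tilde M-B),\qquad
\frac h{\eps g}=\tilde D-2\tilde M+\kappa\tilde B=(3-\kappa\eta)\big(\ell(D,B)-\tilde M\big),
\end{equation}
where $\ell(D,B)\coloneqq(D+\kappa(1-\eta)B)/(3-\kappa\eta)$. If the free step has $h<0$, then the intermediate value theorem provides $\tilde m<m$ with $h=0$. So, by Lemma~\ref{lem:step}, the backward scheme follows \eqref{eq:lin} with
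\begin{equation}\label{eq:min}
\tilde M=\min\{M,\ell(D,B)\},
\end{equation}
again up to errors $O(\eps)$. The next lemma shows that this recursion remembers its initial value of $D$.

\begin{lemma}\label{lem:phase}
There exist $\varphi_0>0$, $\Delta>0$ and $M_\infty<-\varphi_0\Delta$ with the following property. Start the exact recursion \eqref{eq:lin}, \eqref{eq:min} at $M=B=1$ and $D=2-\kappa+\varphi$, where $\varphi\in[0,\varphi_0]$. Then $M$ is eventually constant and equal to $M_\infty+\varphi\Delta$. Further, $B$ is bounded and $D\to\infty$.
\end{lemma}

\begin{proof}
First replace \eqref{eq:min} by the linear rule $\tilde M=\ell(D,B)$. Let $M_0=1,M_1,M_2,\dots$ be the resulting values for $\varphi=0$. Then $M_1<1$. The state with $\varphi=1$ is mapped to the state with $\varphi=0$. So the values for general $\varphi$ are $(1-\varphi)M_j+\varphi M_{j-1}$, $j\ge1$. Applying the Cayley--Hamilton theorem to the linear map $(D,B)\mapsto(\tilde D,\tilde B)$, we get
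\begin{equation}\label{eq:rec2}
(3-\kappa\eta)M_{j+1}-(5-3\eta-\kappa\eta)M_j+2(1-\eta)M_{j-1}=0,\qquad j\ge1 .
\end{equation}
The coefficients are approximately $2.767$, $-3.252$ and $0.990$. The discriminant is less than $-0.3$, so the characteristic roots are not real. Hence the differences $M_{j+1}-M_j$ change sign.

None of these differences vanishes. Indeed, all numbers involved are rational with denominators prime to $11$. Since $649=11\cdot59$, we have $g\equiv\kappa\equiv0$ and $a\equiv\eta\equiv1$ modulo $11$. Thus $\ell(D,B)\equiv D/3$ and $M_j\equiv(2/3)^j$, so that $M_{j+1}\not\equiv M_j$.

Consequently, there is $J\ge1$ with $M_0>\dots>M_J<M_{J+1}$. Rewriting \eqref{eq:rec2}, we find
\[
-\eta M_J=(3-\kappa\eta)(M_{J+1}-M_J)+2(1-\eta)(M_{J-1}-M_J)>0 .
\]
Put $M_\infty\coloneqq M_J<0$ and $\Delta\coloneqq M_{J-1}-M_J>0$. For small $\varphi$, the rule \eqref{eq:min} agrees with the linear rule for $J$ steps, after which $M=M_\infty+\varphi\Delta<0$. The next step is free and raises $D-2M+\kappa B$ from $0$ to a positive value. In every free step this quantity changes by $-M+\kappa\eta(M-B)$, and $M-B$ is multiplied by $1-\eta$. So each later increment is a convex combination of the first increment and $-M>0$. Hence all later steps are free, and the claims follow.
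\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We start at $\sigma_x$ with $x=n(\vartheta(1))$ and set $t^*\coloneqq2/(g\eps)$. Fix $\varphi\in\{\varphi_0/2,\varphi_0\}$.

\emph{1. Collapse.} Perform free steps with $m=1$, starting from $\rho=1/\tau$. By \eqref{eq:free}, we have $\vartheta=\vartheta(1)+O(\eps^2)$, and $\rho$ decreases by $g\eps(1+O(\eps))$ in each step as long as $\rho\ge g$. The iterates depend continuously on $\tau$. So for every large $i$ there is a step size $\tau_i$ for which $D=2-\kappa+\varphi$ after exactly $i$ steps. We have $\tau_i\to0$ and $i\tau_i=(1+O(\eps))/(g\eps)$ for large $i$. In all these steps $h\ge g\eps\varphi+O(\eps^2)>0$. By Lemma~\ref{lem:step}, they are the steps of the backward scheme. At their end, $M$ and $B$ equal $1+O(\eps)$.

\emph{2. Transfer of mass.} For any fixed number of further steps, the scheme follows the recursion of Lemma~\ref{lem:phase} up to $O(\eps)$, since this recursion is Lipschitz. Thus, after a number of steps independent of $\eps$ and $i$, we have
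\[
M=M_\infty+\varphi\Delta+O(\eps)<0,\qquad|B-M|\le1,\qquad D\ge2 .
\]

\emph{3. Expansion.} By \eqref{eq:free}, further free steps keep $|B-M|\le1+O(\eps)$ and increase $\rho$ by $g\eps(|M|+O(\eps))$ each. Since $D-2M+\kappa B\ge1$, they have $h>0$, and so they are again the steps of the backward scheme. Up to time $t^*$ the iterates remain in the range \eqref{eq:range}, and at time $t^*$ we have $\|x\|=|M|+O(\eps)$ for large $i$.

For small $\eps$, the sphere is therefore bounded away from the origin at time $t^*$. Every accumulation point of $\gamma_{\tau_i}(t^*)$ is a measure $\mu_{m,x}$ with $x\ne0$ and
\[
m=m_*\big(1+\eps(M_\infty+\varphi\Delta)\big)+O(\eps^2).
\]
Since $\Delta>0$, the two choices of $\varphi$ give different masses when $\eps$ is small.
\end{proof}

\end{document}
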